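# The Exact Limits Of Cross Validation In Compressed Sensing With Impulse Noise That Depends On The Measurements

Claude

*Autonomous unpublished manuscript*

## Abstract

In compressed sensing (CS), cross validation (CV) uses $m_{cv}$ held-out measurements to choose among $K$ reconstructions. Gurjarpadhye, Bhatnagar and Rajwade showed that the $\ell_1$ CV error ranks reconstructions correctly under impulse noise that is independent of the measurements. We determine how much of this guarantee any method can keep without that independence. The validation matrix is Gaussian, the reconstructions are independent of the clean held-out data, impulses hit a fraction $0<b<1/2$ of the measurements, and $m_{cv}\to\infty$. Error means $(\|x-\hat x\|_2^2+\sigma^2)^{1/2}$, where $\sigma$ is the Gaussian noise level.

No selection rule can guarantee an error below $\tan(\pi/4+\pi b/2)$ times that of the best reconstruction. This factor is attainable if and only if $\log K=o(m_{cv})$, and a rule that knows neither $b$ nor $\sigma$ attains it. For $\log K=o(m_{cv})$ we also find the exact factor of the best rule that minimizes a function of the residual vector. It is always strictly larger, so no choice of CV error is optimal.

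**Key:** Compressed sensing, Cross validation, Impulse noise, Minimax lower bounds

## I. Introduction

A CS system records $y=\Phi x+\text{noise}$, where $x\in\mathbb R^N$ is sparse and $\Phi$ has $m\ll N$ rows. Reconstruction algorithms such as the Lasso return one estimate for each value of a tuning parameter. Boufounos, Duarte and Baraniuk [2] proposed choosing among these estimates by their residuals on $m_{cv}$ held-out measurements. The $\ell_2$ version of this method was analyzed without noise in [3] and with Gaussian noise in [4].

The work in [1] adds large impulses, each occurring with probability $b$, and uses the $\ell_1$ norm of the residual. Its Theorem 2 says that the better of two estimates has the smaller $\ell_1$ CV error with probability approaching one. The analysis assumes that the impulses are independent of the matrix and of the Gaussian noise. This excludes faults triggered by the reading itself, as well as deliberate tampering.

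Dependent impulses are well studied in estimation. For Gaussian matrices, $\ell_1$ decoding tolerates a fraction of about $0.239$ of them [5], [6]. Minimax errors for regression under corruption are known up to constant factors [7], [8]. In one dimension, sharp bias bounds go back to classical robust statistics [9], [10], and those ideas suffice to compare two estimates. Passing from two candidates to many by a tournament, however, typically squares the approximation factor. For density estimation the optimal factor is known [11], [12], but that theory uses the fact that the loss is the total variation distance itself. We know of no sharp factor for selection by recovery error.

In this paper we compute three exact factors for dependent impulses. They assume a Gaussian validation matrix, $m_{cv}\to\infty$ and $\log K=o(m_{cv})$, and they refer to the error $(\|x-\hat x\|_2^2+\sigma^2)^{1/2}$.

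| Method | Factor minus 1, as $b\to0$ | Factor at $b=0.05$ | $0.1$ | $0.2$ | $0.3$ |
|---|---|---|---|---|---|
| $\ell_1$ CV error | $2b\sqrt{\pi\log(1/b)}$ | 1.41 | 2.07 | 8.32 | $\infty$ |
| Best function of the residual | $\sqrt{2\pi e}\,b$ | 1.23 | 1.52 | 2.41 | 4.24 |
| Best selection rule | $\pi b$ | 1.17 | 1.38 | 1.96 | 3.08 |

The last row is the main result. Choosing among $e^{o(m_{cv})}$ estimates with $b$ unknown costs exactly the same factor as choosing between two with $b$ known. The middle row shows how far the approach of [1] can be improved by replacing the $\ell_1$ norm. The first row adapts the calculation of [5], [6] and is included for comparison.

## II. Problem Formulation and Motivation

Write $n=m_{cv}$. After multiplying the model of [1] by $\sqrt m$, the held-out measurements are
$$y_i=y_i^0+\eta_i,\qquad y_i^0=\langle a_i,x\rangle+\sigma w_i,\qquad i=1,\dots,n.$$
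Here $\sigma>0$, and all $a_i\sim\mathcal N(0,I_N)$ and $w_i\sim\mathcal N(0,1)$ are independent.

We are given distinct estimates $\hat x_1,\dots,\hat x_K$, with $K\ge2$. They are independent of the clean data $(a_i,y_i^0)$, so we treat them as fixed. Put
$$e_k=\sqrt{\|x-\hat x_k\|_2^2+\sigma^2},\qquad e_*=\min_k e_k .$$
This is the quantity that governs the CV error in Lemma 1 of [1]. A *rule* sees the estimates and the pairs $(a_i,y_i)$, and returns an index $\hat k$, possibly at random.

In [1], $\eta_i=B_iG_i$. The variable $B_i$ equals $\pm1$ with probability $b/2$ each and is $0$ otherwise, and $G_i\sim\mathcal N(\mu_g,\sigma_g^2)$. We allow $\eta$ to depend on everything. We say that it has *rate $b$* if
$$\Pr\big(\|\eta\|_0>(b+t)n\big)\le e^{-2nt^2}\quad\text{for all }t>0.$$
This covers i.i.d. occurrences of probability $b$, and also any placement of at most $bn$ impulses.

Given a sequence $K_n\ge2$, a rule *achieves the factor $c$* if, for every $c'>c$,
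$$\sup\ \Pr(e_{\hat k}>c'e_*)\to0\qquad(n\to\infty).$$
The supremum is over $N$, $x$, $\sigma$, lists of at most $K_n$ estimates, and impulses of rate $b$.

Impulses as large as those in [1] can be recognized and discarded. Theorems 1 and 2 therefore also allow a fraction $f$ of the readings to be discarded, at known positions that may depend on the data. In those theorems, $b$ counts the impulses that remain.

Throughout, $Z$ is standard normal, $\varphi_s$ is the density of $\mathcal N(0,s^2)$, $\varphi=\varphi_1$, and
$$C(\beta)=\tan\frac{\pi(1+\beta)}4,\qquad 0\le\beta<1.$$

## III. Theoretical Results

Lemmas 1 and 2 construct a score that estimates the errors of a small group of reconstructions up to a common scale. Theorem 1 combines these groups into a rule, and Theorem 2 shows that its factor is optimal. Theorem 3 treats all functions of the residual, with the help of Lemma 3. Theorem 4 treats the $\ell_1$ norm.

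Let $J$ be a set of at least two indices. Let $V$ be the span of $\{\hat x_k:k\in J\}$, and let $\Pi$ be the orthogonal projection onto $V$. For $\xi=(\theta,s)\in V\times(0,\infty)$, let $P_\xi$ be the law of $(a,\langle a,\theta\rangle+sZ)$, where $a$ is standard Gaussian in $V$ and independent of $Z$. The clean pairs $(\Pi a_i,y_i^0)$ have law $P_{\xi_J}$, where
$$\xi_J=(\Pi x,s_J),\qquad s_J^2=\|x-\Pi x\|_2^2+\sigma^2 .$$
For $p\in V$, define
$$H_p(\xi)=\frac{\|\theta-p\|_2^2+s^2}{s}.$$
Thus $H_{\hat x_k}(\xi_J)=e_k^2/s_J$ for $k\in J$. Let $\mathcal T$ consist of the sets $\{|l_1|>|l_2|\}$ and their complements, where $l_1,l_2$ are linear forms on $V\times\mathbb R$.

**Lemma 1:** Suppose that $P_{\xi'}(T)-P_\xi(T)\le\beta<1$ for all $T\in\mathcal T$. Then $H_p(\xi')\le C(\beta)^2H_p(\xi)$ for every $p\in V$. $\blacksquare$

This is a form of Harnack's inequality in the hyperbolic half-space, a geometry whose link with ratios of Gaussians is classical [13]. The division by $s$ makes one sharp bound hold for all $p$ at once, and it cancels when two estimates are compared.

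Let $\hat P(T)$ be the number of undiscarded pairs $(\Pi a_i,y_i)$ in $T$, divided by $n$. Define
$$D(\xi)=f+2\sup_{T\in\mathcal T}\big(\hat P(T)-P_\xi(T)\big),\qquad
h_J(k)=\inf_{\xi:\,D(\xi)<1}\sqrt{C(D(\xi))\,H_{\hat x_k}(\xi)} .$$
Note that $D\ge0$, since $\emptyset\in\mathcal T$. The score $h_J(k)$ takes the explanation of the data most favourable to $\hat x_k$, after charging each explanation for the corruption it requires. The discrepancy $D$ is of minimum-distance type [11], and the infimum is modelled on McShane's extension formula [14].

**Lemma 2:** If $D(\xi_J)\le\beta<1$, then the scores are positive and finite, and for all $j,k\in J$,
$$\frac1{C(\beta)}\frac{e_k}{e_j}\le\frac{h_J(k)}{h_J(j)}\le C(\beta)\frac{e_k}{e_j}.\qquad\blacksquare$$

When $K\ll n$, one can put all indices in $J$ and minimize $h_J$. For larger $K$, only small sets $J$ can be used, and each has its own unknown scale $s_J$. We therefore fix an integer $L\ge1$ and use the rule
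$$\hat k\in\arg\min_k U(k),\qquad U(k)=\max_{j\ne k}\ \min_{J\ni j,k,\ |J|\le L+1}\frac{h_J(k)}{h_J(j)}.\tag{1}$$
If some ratio is undefined, the rule returns any index.

**Theorem 1:** There is an absolute constant $c_0$ with the following property. For $0<\delta<1$, put
$$\gamma=c_0\sqrt{\frac{L\log K+\log(1/\delta)}n}.$$
With probability at least $1-\delta$ over the clean data, rule (1) satisfies
$$e_{\hat k}\le C(2b+f+2\gamma)^{1+1/L}\,e_* .$$
This holds simultaneously for all $b,f\ge0$ with $2b+f+2\gamma<1$, and for all ways of discarding $fn$ readings and altering at most $bn$ others. $\blacksquare$

With $L=1$ the rule compares only pairs, and the bound is the squared factor familiar from tournaments. Increasing $L$ removes this loss. The next theorem shows that what remains is unavoidable.

**Theorem 2:** Let $b,f\ge0$ satisfy $0<\beta:=2b+f<1$. Let $n,M\ge1$ be integers, let $\nu\ge1$, and put $\tau=\nu\tan(\pi\beta/2)$. Take $\sigma=1$. There is a list of at most $2M$ two-sparse estimates in $\mathbb R^{M+1}$ such that every rule satisfies
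$$\Pr\Big(e_{\hat k}\ge\big(\tau+\sqrt{1+\tau^2}\big)e_*\Big)\ge\frac12-\frac12\sqrt{\frac{\nu^{2n}-1}M}$$
for some two-sparse signal and some impulse mechanism. The mechanism acts on each measurement separately. It discards the reading with probability $f$ and alters it with probability $b$. In particular, for $\nu=M=1$, every rule loses the factor $C(\beta)$ with probability at least $1/2$. $\blacksquare$

**Corollary 1:** Let $0<b<1/2$. No rule achieves a factor below
$$C(2b)=\tan\Big(\frac\pi4+\frac{\pi b}2\Big).$$
This factor is achievable if and only if $\log K_n=o(n)$. In that case, rule (1) with $L=\lceil(n/\log K_n)^{1/3}\rceil$ achieves it for all such $b$. $\blacksquare$

If every impulse is recognized and its reading discarded, the same theorems apply with $(0,b)$ in place of $(b,f)$. For $\log K_n=o(n)$ and $0<b<1$, the exact factor is then $C(b)=\tan(\pi/4+\pi b/4)$. So even perfect detection does not restore the ordering proved in [1].

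A *residual rule* minimizes $F(r^k)$, where $r^k_i=y_i-\langle a_i,\hat x_k\rangle$ and $F:\mathbb R^n\to\mathbb R$ is measurable. Ties go to the lowest index. This class contains the $\ell_p$, Huber and trimmed CV errors. Our lower bound for it uses impulses that give two residual vectors the same law, and the next lemma supplies their probabilities.

**Lemma 3:** Let $R>1$, $X\sim\mathcal N(0,R^2)$ and $Y\sim\mathcal N(0,1)$. Put $g_1=(1-\varphi/\varphi_R)_+$ and $g_2=(1-\varphi_R/\varphi)_+$. There is a function $q:\mathbb R^2\to[0,1]$, even in each argument and zero wherever $g_2(v)=0$, such that
$$E\,q(u,Y)=g_1(u)/2,\qquad E\,q(X,v)=g_2(v)/2.\qquad\blacksquare$$

**Theorem 3:** Let $0<b<1/2$. Let $R_b>1$ be the number for which $\mathcal N(0,1)$ and $\mathcal N(0,R_b^2)$ have total variation distance $2b$.

1. There is an instance with two estimates and impulses of rate $b$ on which every residual rule has $\Pr(e_{\hat k}=R_be_*)\ge c(b)>0$, for every $n$.
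2. If $\log K_n=o(n)$, minimizing a suitable quantile of the absolute residuals achieves $R_b$. The quantile depends on $b$.
3. $R_b>C(2b)$, and $R_b=1+\sqrt{2\pi e}\,b+o(b)$ as $b\to0$. $\blacksquare$

**Theorem 4:** Let $0<b<1$ and $\log K_n=o(n)$. Define $t$ by $\Pr(|Z|>t)=b$, and put $\omega=e^{-t^2/2}$. If $\omega<1/2$, that is $b<0.239\ldots$, the smallest factor achieved by the $\ell_1$ CV error is $1/(1-2\omega)$. Otherwise it achieves no finite factor. The lower bounds use impulses $B_iG_i$ with exactly the law of [1] and large $\mu_g$, with $B_i$ a function of $a_i$. $\blacksquare$

## IV. Proofs

We use two standard results.

**Remark 1:** For a class of sets of VC dimension $d\ge1$ and $n$ i.i.d. points, with probability at least $1-\delta$ all empirical frequencies are within $c\sqrt{(d+\log(1/\delta))/n}$ of their expectations. Here $c$ is absolute [11].

**Remark 2:** The maximal correlation of $(X,Y)$ is the supremum of the correlation between a function of $X$ and a function of $Y$. For i.i.d. pairs $(X_i,Y_i)$, the vectors $(X_i)_{i\le n}$ and $(Y_i)_{i\le n}$ have the same maximal correlation as one pair [15].

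### A. Proof of Lemma 1

Write $\xi'=(\theta',s')$ and $\theta'-\theta=tu$, with $u\in V$ a unit vector. Consider the linear forms $z=\langle a,u\rangle$ and $r=y-\langle a,\theta\rangle$. Their covariance matrices under $P_\xi$ and $P_{\xi'}$ are
$$\Sigma=\begin{pmatrix}1&0\\0&s^2\end{pmatrix},\qquad\Sigma'=\begin{pmatrix}1&t\\t&t^2+s'^2\end{pmatrix}.$$
Both $\Sigma/s$ and $\Sigma'/s'$ have determinant one. By simultaneous diagonalization, there are $\kappa\ge1$ and an invertible matrix $A$ with
$$A(\Sigma/s)A^{\top}=\operatorname{diag}(1/\kappa,\kappa),\qquad A(\Sigma'/s')A^{\top}=\operatorname{diag}(\kappa,1/\kappa).$$
In particular, $\Sigma'/s'\preceq\kappa^2\Sigma/s$.

Let $(l_1,l_2)^\top=A(z,r)^\top$ and $T=\{|l_1|>|l_2|\}$. The two forms are independent under both laws. The ratio of their standard deviations is $\kappa$ under $P_{\xi'}$ and $1/\kappa$ under $P_\xi$. Hence
$$\beta\ge P_{\xi'}(T)-P_\xi(T)=\frac2\pi\arctan\kappa-\frac2\pi\arctan\frac1\kappa=\frac4\pi\arctan\kappa-1,\tag{2}$$
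which gives $\kappa\le C(\beta)$.

Now write $p=\theta+cu+v$ with $v\perp u$. The positive semidefinite quadratic form $(r-cz)^2+\|v\|_2^2z^2$ has expectation $sH_p(\xi)$ under $P_\xi$, and $s'H_p(\xi')$ under $P_{\xi'}$. The matrix inequality therefore yields $H_p(\xi')\le\kappa^2H_p(\xi)$. $\blacksquare$

### B. Proof of Lemma 2

Taking $\xi=\xi_J$ in the infimum gives $h_J(k)^2\le C(\beta)e_k^2/s_J$.

For a lower bound, take any $\xi$ with $D(\xi)<1$ and any $T\in\mathcal T$. Then
$$P_\xi(T)\ge\hat P(T)-\frac{D(\xi)-f}2,\qquad P_{\xi_J}(T^c)\ge\hat P(T^c)-\frac{\beta-f}2.$$
Add these and use $\hat P(T)+\hat P(T^c)=1-f$ to obtain
$$P_{\xi_J}(T)-P_\xi(T)\le\frac{D(\xi)+\beta}2 .$$
The function $\log C$ is convex, because its derivative $\frac\pi2\sec(\pi\beta/2)$ is increasing. Lemma 1 now gives
$$\frac{e_k^2}{s_J}\le C\Big(\frac{D(\xi)+\beta}2\Big)^2H_{\hat x_k}(\xi)\le C(\beta)\,C(D(\xi))\,H_{\hat x_k}(\xi).$$
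Taking the infimum over $\xi$, we conclude that
$$C(\beta)^{-1/2}\le \sqrt{s_J}\,h_J(k)/e_k\le C(\beta)^{1/2}.$$
Dividing these bounds for $k$ by those for $j$ proves the lemma. $\blacksquare$

### C. Proof of Theorem 1

The set $\{|l_1|>|l_2|\}=\{(l_1-l_2)(l_1+l_2)>0\}$ is a union of two intersections of two half-spaces. For $|J|\le L+1$, the class $\mathcal T$ therefore has VC dimension $O(L)$. There are at most $K^{L+1}$ such sets $J$. By Remark 1 and a union bound, with probability at least $1-\delta$ the clean frequency of $T$ is at most $P_{\xi_J}(T)+\gamma$ for all $J$ and $T$.

Work on this event. Discarding readings cannot increase $\hat P(T)$, and altering $bn$ of them increases it by at most $b$. So Lemma 2 applies to every $J$ with $\beta=2b+f+2\gamma$.

Let $k_0$ be an index with $e_{k_0}=e_*$. For $0\le i<L$, let $k_{i+1}$ attain the maximum in $U(k_i)$. The single set $J=\{k_0,\dots,k_L\}$ is admissible for every pair $(k_i,k_{i+1})$. Hence
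$$U(\hat k)^L\le\prod_{i=0}^{L-1}U(k_i)\le\prod_{i=0}^{L-1}\frac{h_J(k_i)}{h_J(k_{i+1})}=\frac{h_J(k_0)}{h_J(k_L)}\le C(\beta)\frac{e_*}{e_{k_L}}\le C(\beta).$$
If $\hat k=k_0$, there is nothing more to prove. Otherwise some admissible $J'$ has $h_{J'}(\hat k)/h_{J'}(k_0)\le U(\hat k)$. Lemma 2 then gives
$$e_{\hat k}/e_*\le C(\beta)U(\hat k)\le C(\beta)^{1+1/L}.\qquad\blacksquare$$

### D. Proof of Theorem 2

We combine the usual two-point construction for contaminated data (see [8], [10]) with a second-moment bound.

Let $u_0,\dots,u_M$ be the standard basis, and put $d=\sqrt{1+\tau^2}$. For $\epsilon=\pm1$ and $1\le j\le M$, define signals and estimates by
$$x_{\epsilon,j}=\epsilon\tau u_0+\sqrt{\nu^2-1}\,u_j,\qquad\hat x_{\epsilon,j}=\epsilon d\,u_0+\sqrt{\nu^2-1}\,u_j .$$
For the signal $x_{\epsilon,j}$, the estimate $\hat x_{\epsilon,j}$ has squared error $(d-\tau)^2+1=2d(d-\tau)$. Every estimate with the opposite sign has squared error at least $2d(d+\tau)$. Since $(d-\tau)(d+\tau)=1$, choosing the wrong sign costs a factor of at least $d+\tau$.

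Let $z$ be coordinate $0$ of a row $a$. The clean reading is
$$y^0=\epsilon\tau z+v,\qquad v=\sqrt{\nu^2-1}\,\langle a,u_j\rangle+w .$$
So $(z,y^0)$ has density $p_\epsilon(z,y)=\varphi(z)\varphi_\nu(y-\epsilon\tau z)$. We have $p_+>p_-$ exactly when $zy>0$. The total variation distance between these densities is therefore $\frac2\pi\arctan(\tau/\nu)=\beta$.

Given $(z,y^0)$, mark the measurement with probability $(1-p_{-\epsilon}/p_\epsilon)_+$. The overall probability of a mark is $\beta$. Discard a marked reading with probability $f/\beta$, reverse its sign with probability $b/\beta$, and leave it unchanged with probability $b/\beta$. This gives the required rates.

Because $p_\epsilon(z,-y)=p_{-\epsilon}(z,y)$, the undiscarded pairs have sub-probability density
$$\min(p_+,p_-)+\frac b\beta|p_+-p_-|.$$
On discarded measurements, $z$ has sub-probability density $\frac f{2\beta}\int|p_+-p_-|\,dy$. Neither expression depends on $\epsilon$.

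It remains to account for columns $1,\dots,M$ of the matrix. Let $Q$ be the law of the matrix and of $(v_i)_{i\le n}$ under which the $v_i$ are i.i.d. $\mathcal N(0,\nu^2)$ and independent of the matrix. Under $Q$, the construction above produces observations whose law does not depend on $\epsilon$.

Let $\Lambda_j$ be the likelihood ratio, relative to $Q$, of the actual law with index $j$. It depends only on $(v_i)$ and column $j$. Under $Q$ and given $(v_i)$, the $\Lambda_j$ are thus independent with mean one. A Gaussian pair of correlation $\rho$ has a likelihood ratio with second moment $1/(1-\rho^2)$ under the product of its marginals. Here $1-\rho^2=\nu^{-2}$, so
$$E_Q\Big(\frac1M\sum_j\Lambda_j-1\Big)^2=\frac{\nu^{2n}-1}M .$$
The uniform mixture over $j$ is therefore within total variation distance $\frac12\sqrt{(\nu^{2n}-1)/M}$ of $Q$. For each $\epsilon$, the observations are obtained from the matrix and $(v_i)$ by a random map that does not depend on $j$. Such a map cannot increase the distance.

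Draw $\epsilon$ and $j$ uniformly. Under $Q$, every rule chooses the wrong sign with probability $1/2$. The claimed bound thus holds on average over $(\epsilon,j)$, and hence for some $(\epsilon,j)$. Finally, for $\nu=1$ we have $\tau+d=\tan(\pi\beta/2)+\sec(\pi\beta/2)=C(\beta)$. $\blacksquare$

### E. Proof of Corollary 1

Theorem 2 with $f=0$ and $\nu=M=1$ excludes factors below $C(2b)$.

Suppose that $\log K_n=o(n)$, and take $\delta=K_n^{-L}$ in Theorem 1. Then $\delta\to0$, and both $\gamma$ and $1/L$ are $O((\log K_n/n)^{1/3})$. With probability tending to one, there are at most $(b+n^{-1/3})n$ impulses. So $C(2b)$ is achieved.

Otherwise $K_n\ge e^{cn}$ along a subsequence, for some $c>0$. Apply Theorem 2 with $M=\lfloor K_n/2\rfloor$ and $\nu=e^{c/4}$. Along the subsequence, every rule loses a fixed factor strictly above $C(2b)$ with probability at least $1/2-o(1)$. $\blacksquare$

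### F. Proof of Lemma 3

Let $\Delta=Eg_1(X)=Eg_2(Y)$, which is the total variation distance between the laws of $X$ and $Y$. Put $\varrho=1-1/R=\max g_2$ and $W=g_2/\Delta$, so that $EW(Y)=1$. Since $\varphi$ is concave on $[0,1]$,
$$\Delta\ge2\int_{1/R}^1\varphi\ge\varrho\big(\varphi(1)+\varphi(1/R)\big)>0.48\varrho.\tag{3}$$
If $\Delta\ge\varrho/2$, then $W\le2$, and $q(u,v)=g_1(u)W(v)/2$ works.

Suppose that $\Delta<\varrho/2$. Since $\varphi(1)+\varphi(0.92)>0.503$, inequality (3) forces $\varrho<0.08$. The function $1-\varphi_R(v)/\varphi(v)$ is concave in $v^2$. It equals $\varrho$ at zero and vanishes at $v^2=2\log R/(1-R^{-2})\ge1$. Hence $W(v)\ge2(1-v^2)$ on $[-1,1]$.

Let $m_0<0.7$ be the median of $|Z|$, and set $W_0(v)=2\cdot\mathbf 1\{|v|\le m_0\}$. Then $EW_0(Y)=1$ and $W_0\le2W$. Next,
$$g_1(Rz)=\big(1-Re^{-(R^2-1)z^2/2}\big)_+\le\frac{R^2-1}2z^2\le1.14\varrho z^2 .$$
Thus $g_1<0.83$ on $[-3R,3R]$. From $E[Z^2;|Z|>3]<0.03$ and (3), we also obtain
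$$\zeta:=E[g_1(X);|X|>3R]/\Delta<0.08 .$$
Define
$$q(u,v)=\frac{g_1(u)}2\times\begin{cases}W_0(v),&|u|>3R,\\[2pt] \dfrac{W(v)-\zeta W_0(v)}{1-\zeta},&|u|\le3R.\end{cases}$$
This function is nonnegative, even in each argument, and zero where $W(v)=0$. It is at most $1$ in the first case, and at most $0.83/(2\cdot0.48\cdot0.92)<1$ in the second.

Both functions of $v$ have mean one, so $Eq(u,Y)=g_1(u)/2$. Also,
$$Eq(X,v)=\frac\Delta2\big(\zeta W_0(v)+W(v)-\zeta W_0(v)\big)=\frac{g_2(v)}2.\qquad\blacksquare$$

### G. Proof of Theorem 3

Write $R=R_b$ and $\Psi(t)=\Pr(|Z|\le t)$. The densities $\varphi$ and $\varphi_R$ cross at $\pm c$, where $c^2=2\log R/(1-R^{-2})$. Therefore
$$\Psi(c)-\Psi(c/R)=2b.\tag{4}$$

*Part 1.* Take
$$N=1,\quad x=0,\quad\sigma=R/\sqrt{1+R^2},\quad\hat x_1=R\sigma,\quad\hat x_2=-\sigma/R.$$
Then $e_1=R$ and $e_2=1$. The two clean residuals $(X,Y)$ of a measurement have covariance $\sigma^2+\hat x_1\hat x_2=0$, so they are independent.

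With probability $q(X,Y)$, add the impulse $-(X+Y)$. This has rate $b$ and changes $(X,Y)$ into $(-Y,-X)$. Call the resulting pair $(X',Y')$. By Lemma 3, $X'$ has density
$$\varphi_R-\tfrac12g_1\varphi_R+\tfrac12g_2\varphi=\tfrac12(\varphi+\varphi_R)=:\mu .$$
The same calculation shows that $Y'$ has density $\mu$.

We next bound the maximal correlation of $(X',Y')$. No impulse occurs when $|Y|>c$, and $\mu\le R\varphi_R$. So the joint density of $(X',Y')$ is at least $R^{-1}\mu(u)\varphi(v)\mathbf 1\{|v|>c\}$. Put $\alpha=\Pr(|Z|>c)/R$. The law of $Y'$ given $X'=u$ then has the form $\alpha Q_0+(1-\alpha)\mathcal K(u,\cdot)$, for a fixed law $Q_0$ and a Markov kernel $\mathcal K$. If $Eg(Y')=0$, it follows that
$$\operatorname{Var}E[g(Y')\mid X']\le(1-\alpha)^2E\big[(\mathcal Kg^2)(X')\big]\le(1-\alpha)Eg(Y')^2 .$$
By Remark 2, the vectors $r^1$ and $r^2$ have maximal correlation at most $\sqrt{1-\alpha}$.

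These vectors have the same law. Let $F_0$ be a median of $F(r^1)$. Define $\psi=1$ on $\{F<F_0\}$ and $\psi=0$ on $\{F>F_0\}$. On $\{F=F_0\}$, let $\psi$ be a constant in $[0,1]$ chosen so that $E\psi(r^1)=1/2$. Then
$$\Pr\big(F(r^1)\le F(r^2)\big)\ge E\big[\psi(r^1)(1-\psi(r^2))\big]\ge\frac{1-\sqrt{1-\alpha}}4\ge\frac\alpha8 .$$
On this event the rule returns $\hat x_1$.

*Part 2.* Let $F$ be the $\lceil(\Psi(c)-b)n\rceil$-th smallest absolute residual. The clean residuals of $\hat x_k$ are i.i.d. $\mathcal N(0,e_k^2)$. With probability tending to one, the impulses change each empirical distribution function by at most $b+o(1)$. Fix a small $t>0$. Hoeffding's inequality, a union bound over $k$, and (4) show that, with probability tending to one,
$$(c/R-t)e_k\le F(r^k)\le(c+t)e_k\quad\text{for all }k.$$
Thus $e_{\hat k}/e_*\le(c+t)/(c/R-t)$, which tends to $R$ as $t\to0$.

*Part 3.* Compare the densities $\varphi_R(u)\varphi(v)$ and $\varphi(u)\varphi_R(v)$. Up to null sets, the only set maximizing the difference of their probabilities is $\{|u|>|v|\}$. As in (2), that difference is $\frac4\pi\arctan R-1$. The set $\{|u|>c\}$ gives the difference $2b$, which must be strictly smaller. Hence $R>C(2b)$.

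As $b\to0$, we have $R\to1$ and $c\to1$. Equation (4) then gives $b\sim\varphi(1)(R-1)$. $\blacksquare$

### H. Proof of Theorem 4

The upper bound uses the splitting argument of [5], [6]. Let $S$ be the support of $\eta$, and let $v^k$ be the clean residual vector of $\hat x_k$. Let $k_0$ be a best index. The inequality $\|v^{\hat k}+\eta\|_1\le\|v^{k_0}+\eta\|_1$ and the triangle inequality on $S$ imply
$$\|v^{\hat k}\|_1-2\|v^{\hat k}_S\|_1\le\|v^{k_0}\|_1.\tag{5}$$
For every $k$,
$$\|v^k_S\|_1\le e_kt|S|+\sum_i(|v_i^k|-e_kt)_+ .$$
Moreover, $tb+E(|Z|-t)_+=\omega\sqrt{2/\pi}$ and $E|Z|=\sqrt{2/\pi}$. Since $\log K_n=o(n)$, Gaussian concentration and a union bound apply to these sums for all $k$ at once. With probability tending to one, (5) becomes
$$(1-2\omega-o(1))\,e_{\hat k}\le(1+o(1))\,e_* .$$

For the lower bound, take any $R>1$ with $R(1-2\omega)<1$. Let $N=1$, $x=0$, $\hat x_1=R$ and $\hat x_2=-1$. Set $B_i=\operatorname{sign}(a_i)\mathbf 1\{|a_i|>t\}$, and draw the $G_i$ independently. The impulses $B_iG_i$ have the law used in [1].

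The difference $|r_i^1|-|r_i^2|$ is at most $(R+1)|a_i|$ in absolute value. As $\mu_g\to\infty$ and $\sigma\to0$, its expectation therefore tends to
$$\sqrt{2/\pi}\,\big[(R-1)(1-\omega)-(R+1)\omega\big]=\sqrt{2/\pi}\,\big[R(1-2\omega)-1\big]<0.$$
Fix a large $\mu_g$ and a small $\sigma$. By the law of large numbers, the $\ell_1$ CV error selects $\hat x_1$ with probability tending to one. The ratio $e_1/e_2$ can be made arbitrarily close to $R$. $\blacksquare$

## V. Conclusion

When impulses of rate $0<b<1/2$ may depend on Gaussian validation measurements, no method keeps the correct ordering established in [1]. For $\log K=o(m_{cv})$, the best possible factor in the error $(\|x-\hat x\|_2^2+\sigma^2)^{1/2}$ is exactly $\tan(\pi/4+\pi b/2)$, and it can be reached without knowing $b$. Changing the CV error can lower the factor to $R_b$ but no further.

We have not determined the speed of convergence to the optimal factor. For fixed $b$ and large $K$, our upper bound on the excess has order $(\log K/m_{cv})^{1/3}$, while our lower bound has order $\log K/m_{cv}$. We also do not claim that rule (1) can be computed efficiently.
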